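\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\cG}{\mathcal G}
\newcommand{\ga}{\gamma}
\newcommand{\de}{\delta}
\newcommand{\la}{\lambda}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{An elementary error analysis for mean-variance portfolio selection
with a two-state uncertain drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the mean-variance problem of Xiong, Xu and Zheng, in which the
drift of one stock takes one of two values $a>b$ and is not observed. First we
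obtain market completeness and the optimal strategy without a martingale
representation theorem. Then we derive the formula behind their particle
scheme from It\^o's product rule, with no Malliavin calculus. Finally, we give
a short proof of their main theorem: on the horizon $[0,1]$, with $n$ time
steps and $m$ particles, the scheme (with misprints corrected) approximates the
optimal wealth and portfolio with $L^2$ error $O(n^{-1/2}+m^{-1/2})$. The bound
holds for $n\ge 1024(a-b)^4$, and for smaller $n$ whenever the error is finite.
On a coarse grid the error can be infinite.
\end{abstract}

\section{Introduction}
Markowitz \cite{M} proposed to choose, among the portfolios with a given mean
return, the one of least variance. Multi-period and continuous-time versions of
his problem were solved by Li and Ng \cite{LN} and by Zhou and Li \cite{ZL}.
Xiong and Zhou \cite{XZ} treated an investor who sees only the prices, and
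approximated the solution by particles. When the drift is an unobserved
constant, Karatzas and Zhao \cite{KZ} expressed utility-maximizing strategies
through a likelihood function and Gaussian integrals; see also Souganidis and
Zariphopoulou \cite{SZ}. The corresponding mean-variance problem was solved by
De Franco et al.\ \cite{DNP} through dynamic programming, and by B\"auerle and
MacKay \cite[Theorem 3.1]{BM} along the lines of \cite{KZ}.

Xiong, Xu and Zheng \cite{XXZ} studied a drift with two possible values. Their
main result, Theorem 4.2 of that paper, is the rate $\sqrt\de+1/\sqrt m$ for a
scheme with step $\de$ and $m$ particles, for the portfolio as well as for the
wealth. Their argument rests on the representation theorem for martingales of
the observation filtration, on the Clark--Ocone formula with the Malliavin
differentiability of the filter, and on the strong rate theorem for Euler
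schemes. We know of no other proof of the rate for this scheme.

This paper proves the theorem with none of these tools. There are three steps.
First, the optimal wealth solves a heat equation, so its spatial derivative,
the optimal portfolio, is itself a wealth process. This step uses the known
explicit solution \cite{KZ,BM}. Second, the product rule then shows that the
integrand to be computed becomes a martingale after multiplication by an
explicit bounded factor. This is the main simplification. It replaces the
Malliavin calculus, and it shows that the three terms of the weight simulated
in \cite{XXZ} add up to one bounded quantity. Third, both outputs of the scheme
are averages of polynomials in four random variables. A variance identity
reduces the theorem to an estimate of these variables for a single particle,
which we carry out in full. Along the way we reprove the completeness theorem
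of \cite{XXZ} in a few lines.

The statement in \cite{XXZ} needs two qualifications. The printed scheme has
misprints, including a sign that changes its limit; Remark \ref{rem:scheme}
lists them. Also, the error can be infinite if the grid is coarse. We prove the
bound for the corrected scheme whenever the error is finite, and show that this
is so for $1/\de\ge1024(a-b)^4$. For the parameters simulated in \cite{XXZ},
every grid meets this condition.

Section 2 collects the facts from It\^o calculus that we use. Section 3 sets up
the model, proves completeness and finds the optimal strategy. Section 4 proves
the error estimate and ends with two examples that explain the qualifications.

\section{Preliminaries}
Besides It\^o's formula, L\'evy's characterization and the Cameron--Martin
formula, we need only the following textbook facts; see \cite{RY}. Let $B$ be a
Brownian motion on $[0,T]$, and let $\|\cdot\|_q$ be the $L^q(P)$ norm.

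A continuous local martingale with integrable supremum is a martingale. For
$q\ge2$ and progressively measurable $H$, the Burkholder--Davis--Gundy and
Minkowski inequalities give
\begin{equation}\label{BDG}
\Big\|\int_s^t H_\tau\,dB_\tau\Big\|_q^2+\Big\|\int_s^t H_\tau\,d\tau\Big\|_q^2
\le C_{q,T}\int_s^t\|H_\tau\|_q^2\,d\tau .
\end{equation}

If $\psi$ is smooth, and $\psi$ and its derivatives grow at most exponentially,
then
\begin{equation}\label{heat}
w(t,x)=e^{-r(T-t)}\EE\psi(x+B_{T-t})
\quad\text{solves}\quad \partial_tw+\tfrac12\partial_x^2w=rw .
\end{equation}
The $x$-derivatives of $w$ are obtained by differentiating $\psi$. Like $w$,
they solve this equation and grow at most exponentially, uniformly in $t$.

\section{Problem formulation}
\subsection{Model setup}
The interest rate is a constant $r$ and the stock obeys
$dS_t=S_t(\mu\,dt+dW_t)$. The drift $\mu\in\{a,b\}$ is independent of the
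Brownian motion $W$, with $\ga:=a-b>0$ and $\pi_0:=P(\mu=a)\in(0,1)$. The
investor's information $\cG_t$ is the augmented filtration of $S$, or
equivalently of
\[
X_t:=\log(S_t/S_0)+(\tfrac12-r)t=(\mu-r)t+W_t .
\]

\begin{definition}
A portfolio $u$, the amount held in the stock, is \emph{admissible} if it is
$\cG_t$-progressively measurable and $\EE\int_0^Tu_t^2dt<\infty$. A
\emph{wealth process} for $u$ is a solution, with constant initial value, of
\begin{equation}\label{wealth}
dY_t=rY_t\,dt+u_t\,dX_t .
\end{equation}
\end{definition}

\emph{Problem (MV)}: given $y_0,z>0$, minimize $\Var(Y_T)$ over admissible
portfolios, subject to $Y_0=y_0$ and $\EE Y_T=z$.

\medskip
Below, $C$ denotes constants that depend only on $a,b,r,\pi_0,y_0,z,T$. Put
$\alpha=a-r$, $\beta=b-r$, and
\[
\pi_t=P(\mu=a|\cG_t),\qquad \la_t=\beta+\ga\pi_t,\qquad
\nu_t=X_t-\int_0^t\la_s\,ds .
\]
Since $\la_t=\EE(\mu-r|\cG_t)$, the innovation $\nu$ is a continuous
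$\cG_t$-martingale with quadratic variation $t$, hence a $\cG_t$-Brownian
motion. The Cameron--Martin and Bayes formulas give
\[
\pi_t=\frac{\pi_0e^{\alpha X_t-\alpha^2t/2}}{F(t,X_t)},\qquad
F(t,x):=\pi_0e^{\alpha x-\alpha^2t/2}+(1-\pi_0)e^{\beta x-\beta^2t/2}.
\]
Thus $\la_t=(\partial_xF/F)(t,X_t)$ and $dF(t,X_t)=\la_tF(t,X_t)\,dX_t$.
Solving this linear equation identifies the state price density:
\begin{equation}\label{rho}
\rho_t:=\exp\Big(-\int_0^t\la_s\,d\nu_s-\int_0^t(r+\tfrac12\la_s^2)\,ds\Big)
=\frac{e^{-rt}}{F(t,X_t)} .
\end{equation}
As $\sup_t|X_t|$ has all exponential moments, $\sup_t\rho_t^{\pm1}$ has all
moments.

For a deterministic complex step function $h$, adding exponents shows that
\begin{equation}\label{Mh}
M^h_t:=e^{rt}\rho_t\exp\Big(\int_0^th\,dX-\frac12\int_0^th^2ds\Big)
\quad\text{satisfies}\quad dM^h=(h-\la)M^hd\nu .
\end{equation}
In particular $\pi=\pi_0M^\alpha$ obeys the filtering equation
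\begin{equation}\label{filter}
d\pi_t=\sigma(\pi_t)\,d\nu_t,\qquad \sigma(x):=\ga x(1-x).
\end{equation}

\subsection{Market completeness}
We use the notion of completeness in \cite{XXZ}. This subsection is not needed
later.

\begin{definition}
A claim $v\in\HH:=L^2(\Omega,\cG_T,P)$ is \emph{attainable} if
$v\rho_T=\EE(v\rho_T)+\int_0^T\Phi_s\,d\nu_s$ for a $\cG_t$-progressively
measurable $\Phi$ with $\EE\int_0^T\Phi_s^2ds<\infty$. The market is
\emph{complete} if the subspace of attainable claims is dense in $\HH$.
\end{definition}

\begin{theorem}
The attainable claims are dense in $\HH$.
\end{theorem}
\begin{proof}
We use the classical argument with exponentials \cite[Section V.3]{RY}. If $h$
is purely imaginary, then $|M^h_t|\le C_h\rho_t$, so the integrand in
\eqref{Mh} is square integrable. Hence the real and imaginary parts of
$\exp(i\sum_{j\le l}x_jX_{t_j})$ are attainable for all real $x_j$ and all
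$t_j\le T$. If $v\in\HH$ is orthogonal to them, uniqueness of the Fourier
transform gives $\EE(v|X_{t_1},\dots,X_{t_l})=0$ for every finite set of times.
So $v=0$.
\end{proof}

\subsection{The optimal strategy}
\begin{lemma}\label{lem:budget}
If $Y$ is a wealth process for an admissible $u$, then $\rho Y$ is a martingale
and $d(\rho Y)=\rho(u-\la Y)\,d\nu$.
\end{lemma}
\begin{proof}
Apply the product rule to \eqref{wealth} and $d\rho=-\rho(r\,dt+\la\,d\nu)$.
Since $e^{-rt}Y_t=Y_0+\int_0^te^{-rs}u_s(d\nu_s+\la_sds)$, we have
$\sup_t|Y_t|\in L^2$. Hence $\sup_t|\rho_tY_t|$ is integrable.
\end{proof}

The function $F(T,\cdot)$ is strictly convex and $X_T$ has a density, so
$\Var(\rho_T)>0$. Set
\[
v=c_1+c_2\rho_T,\qquad
c_1=\frac{z\EE\rho_T^2-y_0\EE\rho_T}{\Var(\rho_T)},\qquad
c_2=\frac{y_0-z\EE\rho_T}{\Var(\rho_T)},
\]
so that $\EE v=z$ and $\EE(\rho_Tv)=y_0$. By \eqref{rho}, $v=\psi(X_T)$ with
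$\psi=c_1+c_2e^{-rT}/F(T,\cdot)$. Each ratio $\partial_x^jF/F$ is bounded and
$1/F\le Ce^{C|x|}$, so we may define $w$ by \eqref{heat}.

\begin{theorem}\label{thm:opt}
Problem (MV) has a unique solution, up to $dt\otimes dP$-null sets, namely
\[
Y_t=w(t,X_t),\qquad u_t=\partial_xw(t,X_t).
\]
Moreover $Y_T=v$ and $u_t=\la_tY_t+\rho_t^{-1}\eta_t$, where
$\EE(\rho_Tv|\cG_t)=\rho_tY_t=y_0+\int_0^t\eta_s\,d\nu_s$.
\end{theorem}
\begin{proof}
By exponential growth, $\sup_t(|Y_t|+|u_t|)$ has all moments. It\^o's formula
and \eqref{heat} give \eqref{wealth}, and $Y_T=v$. Lemma \ref{lem:budget} gives
$Y_0=\EE(\rho_Tv)=y_0$ and the last assertion, with $\eta=\rho(u-\la Y)$.

Let $(Y',u')$ be any feasible pair. By the mean constraint and Lemma
\ref{lem:budget}, $Y'_T-v$ is orthogonal to $1$ and $\rho_T$, hence to $v-z$.
Therefore $\Var(Y'_T)=\Var(v)+\EE(Y'_T-v)^2$. If $Y_T'=v$, the same lemma gives
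$Y'=Y$ and then $u'=u$.
\end{proof}

From now on $Y$, $u$ and $\eta=\rho(u-\la Y)$ are these continuous processes.

\section{The numerical scheme without Malliavin calculus}
The difficulty in simulating $u$ lies in the integrand $\eta$. It is recovered
from a quadratic covariation in \cite{XZ}, and from the Clark--Ocone formula in
\cite{XXZ}. We obtain it with an integrating factor. Fix $t\in[0,T]$ and put,
for $s\in[t,T]$,
\[
K_s=\exp\Big(\ga\int_t^s\sigma(\pi_\tau)\,d\tau\Big),\qquad
D_s=\sigma(\pi_s)K_s,\qquad A=\la_TK_T .
\]
All three are bounded by a constant, because $0\le\sigma(\pi)\le\ga/4$.

\begin{theorem}\label{thm:rep}
We have $\eta_t=-\EE\big((c_1\rho_T+2c_2\rho_T^2)A\,\big|\,\cG_t\big)$.
Furthermore,
\begin{equation}\label{DA}
D_s=\sigma(\pi_t)+\int_t^s\sigma'(\pi_\tau)D_\tau\,d\nu_\tau,\qquad
A=\la_t+\ga\int_t^TD_s\,(d\nu_s+\la_s\,ds).
\end{equation}
\end{theorem}
\begin{proof}
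Since $\partial_xw$ solves the equation in \eqref{heat}, $u$ is itself a wealth
process, for the portfolio $\partial_x^2w(s,X_s)$. So $\rho u$ is a martingale.
Now $\eta=\rho u-\la\cdot\rho Y$, where $d\la=\ga\sigma(\pi)\,d\nu$ and
$d(\rho Y)=\eta\,d\nu$. Hence the drift of $\eta$ is $-\ga\sigma(\pi)\eta$, and
$K\eta$ is a local martingale. Its supremum is integrable, so
$\eta_t=\EE(K_T\eta_T|\cG_t)$. As $u_T=\psi'(X_T)=-c_2\rho_T\la_T$, we have
$\eta_T=-\la_T(c_1\rho_T+2c_2\rho_T^2)$, which gives the first formula. Finally,
since $\sigma''=-2\ga$, It\^o's formula yields $dD=\sigma'(\pi)D\,d\nu$ and
$d(\la K)=\ga D(d\nu+\la\,ds)$.
\end{proof}

\begin{remark}
The equation for $D$ is the one satisfied by $D_t\pi_s$ in \cite[(4.4)]{XXZ}.
So this is the formula for $\eta_t$ in \cite[Theorem 4.1]{XXZ}, with the sign
of the stochastic integral in (4.2) there corrected. We never need to know that
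$D$ is a Malliavin derivative. Proving derivative formulas by exhibiting a
martingale is an idea of Elworthy and Li \cite{EL} and Thalmaier \cite{Th}.
Expressions like $D=\sigma(\pi)K$, free of stochastic integrals, were used for
portfolio simulation by Detemple, Garcia and Rindisbacher \cite{DGR}.
\end{remark}

Define two polynomials on $\RR^4$ by
\[
f(x)=x_1(c_1x_2+c_2x_2^2),\qquad g(x)=x_3f(x)-x_1(c_1x_2+2c_2x_2^2)x_4 .
\]
Theorems \ref{thm:opt} and \ref{thm:rep} say that
\begin{equation}\label{cond}
Y_t=\EE(f(V)|\cG_t),\qquad u_t=\EE(g(V)|\cG_t),\qquad
V:=(\rho_t^{-1},\rho_T,\la_t,A).
\end{equation}

\subsection{The scheme and its error}
As in \cite{XXZ}, take $T=1$, $\de=1/n$, $t=k\de$ with $0\le k\le n$, and let
$\bar\sigma=\sigma\mathbf 1_{[0,1]}$, a bounded Lipschitz function. With
$\Delta_j=\nu_{(j+1)\de}-\nu_{j\de}$ and $\bar\la_j=\beta+\ga\bar\pi_j$, define
\begin{align*}
\bar\pi_{j+1}&=\bar\pi_j+\bar\sigma(\bar\pi_j)\Delta_j, &\bar\pi_0&=\pi_0,\\
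\bar\rho_{j+1}&=\bar\rho_j\exp\big(-\bar\la_j\Delta_j-(r+\tfrac12\bar\la_j^2)\de\big),
&\bar\rho_0&=1,\\
\bar D_{j+1}&=\bar D_j\big(1+\sigma'(\bar\pi_j)\Delta_j\big)\quad(j\ge k),
&\bar D_k&=\sigma(\pi_t),
\end{align*}
and
\[
\bar A=\bar\la_k+\ga\sum_{j=k}^{n-1}\bar D_j(\Delta_j+\bar\la_j\de),\qquad
\bar V=(\bar\rho_k^{-1},\bar\rho_n,\bar\la_k,\bar A).
\]
Let $\nu^1,\dots,\nu^m$ be independent Brownian motions, independent of
$\cG_1$. The particle $\bar V^i$ is defined like $\bar V$, with the increments
of $\nu^i$ in place of $\Delta_j$ for $j\ge k$. The outputs of the scheme are
\begin{equation}\label{scheme}
Y^{\de,m}_{k\de}=\frac1m\sum_{i=1}^mf(\bar V^i),\qquad
u^{\de,m}_{k\de}=\frac1m\sum_{i=1}^mg(\bar V^i).
\end{equation}

\begin{remark}\label{rem:scheme}
These are (4.16) and (4.17) of the arXiv version of \cite{XXZ}. In its
notation, $\bar\rho_k^{-1}=\Phi^\de_{k\de}$ and
$\bar A^i=\bar\la_k+\ga S_2^{i,\de}+\ga S_3^{i,\de}$. We have made three
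corrections. The term $+\ga N_2^{m,\de}$ in (4.15) is read as
$-\ga N_2^{m,\de}$. The increments of $\nu^i$ in $S_2^{i,\de}$ start at time
$k\de$ instead of $0$, as in the integral that this sum discretizes. The
unspecified initial value $c$ of the filter is $\pi_0$. The proofs below apply
unchanged if one starts $\bar D$ from the computable value
$\bar D_k=\bar\sigma(\bar\pi_k)$.
\end{remark}

Unlike $\pi$, the sequence $\bar\pi$ can leave $[0,1]$ and is not bounded. The
next lemma controls the effect of this.

\begin{lemma}\label{lem:mom}
If $n\ge1024\ga^4$, then $\bar\rho_j$, $\bar\rho_j^{-1}$ and $\bar D_j$ have
$L^{16}$ norm at most $C$.
\end{lemma}
\begin{proof}
Let $Q=\sum_{i<n}\Delta_i^2$. The steps of $\bar\pi$ have size at most
$\ga\sqrt Q/4$, and $\bar\pi$ stops as soon as it leaves $[0,1]$. So
$|\bar\pi_i|\le1+\ga\sqrt Q/4$, and
\[
\bar\la_i^2\le C+\ga^4Q/8,\qquad \sigma'(\bar\pi_i)^2\le C+\ga^4Q/2 .
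\]
Apart from the bounded factor $\bar D_k$, each variable in the lemma is a
product of at most $n$ one-step factors $G_i$. Put
$\kappa_i=\EE(G_i^{32}|\cG_{i\de})$. For $\bar\rho^{\pm1}$, a Gaussian integral
gives $\kappa_i\le\exp((528\bar\la_i^2+32|r|)\de)$. For $\bar D$, use
$\EE(1+h\Delta_i)^{32}\le\EE e^{32h\Delta_i}=e^{512h^2\de}$ for $h\in\RR$, which
follows by comparing the even terms of the two expansions. In either case
$\prod\kappa_i\le Ce^{256\ga^4Q}$. Since $\prod(G_i^{32}/\kappa_i)$ has mean
one, the Cauchy--Schwarz inequality gives
\[
\Big(\EE\prod G_i^{16}\Big)^2\le\EE\prod\kappa_i
\le C\Big(1-\frac{512\ga^4}{n}\Big)^{-n/2}\le Ce^{512\ga^4}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
There is a constant $C$, depending only on $a,b,r,\pi_0,y_0,z$, such that for
all $n\ge1024\ga^4$, $m\ge1$ and $0\le k\le n$, the scheme \eqref{scheme}
satisfies
\[
\|u_{k\de}-u^{\de,m}_{k\de}\|_2\le C\Big(\sqrt\de+\frac1{\sqrt m}\Big),\qquad
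\|Y_{k\de}-Y^{\de,m}_{k\de}\|_2\le C\Big(\sqrt\de+\frac1{\sqrt m}\Big).
\]
For $n<1024\ga^4$, each inequality holds whenever its left side is finite.
\end{theorem}
\begin{proof}
Let $n\ge1024\ga^4$. We first show that
\begin{equation}\label{one}
\|\bar V-V\|_8\le C\sqrt\de ,
\end{equation}
using the usual Gronwall argument for Euler schemes (cf.\ \cite[Chapter 7]{P}).
Write $\bar\pi(s)=\bar\pi_{\lfloor ns\rfloor}$, and likewise $\bar\la(s)$ and
$\bar D(s)$. With $\underline s=\lfloor ns\rfloor\de$, equations \eqref{filter}
and \eqref{DA} give
\begin{align*}
\bar\pi(s)-\pi_s&=\pi_{\underline s}-\pi_s
+\int_0^{\underline s}\big[\bar\sigma(\bar\pi)-\bar\sigma(\pi)\big]d\nu,\\
\bar D(s)-D_s&=\bar D_k-D_t+D_{\underline s}-D_s
+\int_t^{\underline s}\big[\sigma'(\pi)(\bar D-D)-2\ga\bar D(\bar\pi-\pi)\big]d\nu .
\end{align*}
As $\pi$ and $D$ are bounded, \eqref{BDG} shows that the terms outside the
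integrals are $O(\sqrt\de)$ in $L^{32}$. By the first line and \eqref{BDG}, the
bounded function $e(s)=\|\bar\pi(s)-\pi_s\|_{32}^2$ satisfies
$e(s)\le C\de+C\int_0^se$. So $e\le C\de$ by Gronwall's lemma. Lemma
\ref{lem:mom} now gives $\|\bar D(\bar\pi-\pi)\|_8\le C\sqrt\de$, and the same
argument applied to the second line gives $\|\bar D(s)-D_s\|_8\le C\sqrt\de$.

Next, $\bar\la-\la=\ga(\bar\pi-\pi)$, and
\begin{align*}
\bar A-A&=\bar\la_k-\la_t+\ga\int_t^1(\bar D-D)(d\nu+\la\,ds)
+\ga\int_t^1\bar D(\bar\la-\la)\,ds,\\
\log\bar\rho_j-\log\rho_{j\de}
&=-\int_0^{j\de}(\bar\la-\la)\big(d\nu+\tfrac12(\bar\la+\la)\,ds\big).
\end{align*}
By \eqref{BDG} and H\"older's inequality, these are $O(\sqrt\de)$ in $L^8$ and
$L^{16}$ respectively. Since $|e^x-e^y|\le(e^x+e^y)|x-y|$, Lemma \ref{lem:mom}
yields $\|\bar\rho_j^{\pm1}-\rho_{j\de}^{\pm1}\|_8\le C\sqrt\de$. This proves
\eqref{one}.

The polynomial $g$ has degree at most four, so
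$|g(x)-g(x')|\le C(1+|x|+|x'|)^3|x-x'|$. As $\|V\|_8\le C$, it follows from
\eqref{one} that $\|g(\bar V)-g(V)\|_2\le C\sqrt\de$ and $\|g(\bar V)\|_2\le C$.
Given $\cG_t$, the particles are independent and have the conditional law of
$\bar V$. Therefore
\begin{equation}\label{var}
\EE\big((u_t^{\de,m}-u_t)^2\big|\cG_t\big)
=\big(\EE(g(\bar V)|\cG_t)-u_t\big)^2+\frac1m\Var\big(g(\bar V)\big|\cG_t\big).
\end{equation}
Taking expectations and using \eqref{cond}, we obtain
\[
\|u_t^{\de,m}-u_t\|_2^2\le\|g(\bar V)-g(V)\|_2^2+\frac1m\|g(\bar V)\|_2^2
\le C\Big(\de+\frac1m\Big).
\]

Only finitely many pairs $(n,k)$ remain. Suppose that for one of them, and some
$m$, the error is finite. A sum of independent variables is square integrable
only if each term is, so \eqref{var} still holds. It shows that the error lies
between $E/\sqrt m$ and $E$, where $E=\|g(\bar V)-u_t\|_2$. Thus $E$ is finite.
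It depends only on $(n,k)$, so it suffices to enlarge $C$ until
$E\le C\sqrt\de$ for all such pairs.

Replacing $g$ by $f$ gives the assertions for $Y$.
\end{proof}

\subsection{Two examples}
The first example shows that the sign in Remark \ref{rem:scheme} has to be
corrected. Take $b>r$, $z=y_0e^r$ and $k=0$. Then $c_1=z$, $c_2=0$ and
$u\equiv0$. The printed sign replaces $\bar A$ by
$\bar A-2\ga\sum_j\bar D_j\Delta_j$. By the estimates above, the resulting
portfolio converges in $L^2$, as $n,m\to\infty$, to
\[
2\ga z\,\EE\Big(\rho_1\int_0^1D_s\,d\nu_s\Big)
=-2\ga z\,\EE\Big(\rho_1\int_0^1D_s\la_s\,ds\Big)<0 .
\]
The equality is Lemma \ref{lem:budget} for the wealth process
$e^{rs}\int_0^sD\,dX$.

The second example shows that a condition on $n$ is needed, and that $\ga^4$ is
the right order. Take $\pi_0=\frac12$, $c_2\ne0$, $k=0$, $m=1$ and
$2\le n<3\ga^4/8$. If $|\Delta_0|>2/\ga$, then $\bar\pi$ leaves $[0,1]$ at the
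first step, so $\bar\la_j=\la_0+\ga^2\Delta_0/4$ for all $j\ge1$. On this event,
\[
\EE(\bar\rho_n^4|\Delta_0)
=\bar\rho_1^4\exp\big((1-\de)(6\bar\la_1^2-4r)\big).
\]
Here $\log\bar\rho_1$ is affine in $\Delta_0$, and the coefficient of
$\Delta_0^2$ in the exponent is at least $3\ga^4/16>n/2$. The density of
$\Delta_0$ is proportional to $e^{-nx^2/2}$, so $\EE\bar\rho_n^4=\infty$. Hence
$Y_0^{\de,1}$, which has the law of $c_1\bar\rho_n+c_2\bar\rho_n^2$, is not in
$L^2$.

\end{document}
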